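\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Adambs}{\textsc{Adambs}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ph}[1]{\medskip\noindent\textbf{#1.} }

\title{Adam with Bandit Sampling:\\
A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Adambs{} is a version of Adam in which a bandit algorithm chooses the
mini-batches. Its main convergence theorem, due to Liu, Wu and Mozafari,
asserts $O(\sqrt T)$ regret on convex problems. In this paper, we show that
the theorem is false as stated: on a strongly convex quadratic problem
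satisfying all its assumptions, every admissible sampling rule has linear
expected regret. We then prove a bound of the asserted form, with corrected
constants, in two settings: for the unmodified algorithm when
$\beta_2\ge1-1/T$, and for every $\beta_2$ when the second moment estimate is
replaced by its running maximum. The proof is short and self-contained. It
also allows constant momentum and needs no relation between $\beta_1$ and
$\beta_2$.
\end{abstract}

\section{Introduction}

Adam~\cite{kb} divides each coordinate of its update by a running estimate of
the size of the gradient. Liu, Wu and Mozafari~\cite{lwm} combined it with a
bandit algorithm that learns to sample examples with large gradients more
often. Their main result~\cite[Theorem~2]{lwm} bounds the regret of this
method, \Adambs{}, in terms of the best fixed sampling distribution.

However, their proof starts from Theorem~4.1 of~\cite{kb}, which is
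false~\cite{rkk}. This alone does not refute their result. The usual
counterexamples to Adam rely on a large gradient being sampled rarely, and
importance sampling is designed to prevent exactly that. One could therefore
hope for a direct and simpler proof.

In this paper, we show that \emph{the theorem cannot be proved as stated,
because it is false}, even up to constants (Theorem~\ref{thm:counter}). In our
counterexample each coordinate gets its large gradient from a different
example. A mini-batch serves only a few coordinates, so most of them are
neglected whatever the sampler does.

In its place we prove a corrected theorem (Theorem~\ref{thm:main}), using no
result from~\cite{lwm} or from any analysis of Adam. The simplification comes
from one observation. In both corrected settings, $t$ times the second moment
estimate is at least a constant times the sum of all past squared gradients.
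The error terms then telescope, as they do for AdaGrad.

\section{Related Work}

\ph{Non-convergence of Adam}
Reddi, Kale and Kumar~\cite{rkk} showed that Adam can have linear regret
because it forgets rare large gradients. Our counterexample uses their
mechanism. Wang and Klabjan~\cite{wk} gave unconstrained strongly convex
examples and examples for any fixed batch size. Heilman and Mohanty~\cite{hm}
covered all $\beta_1,\beta_2\in[0,1)$. These constructions fix the order or the
distribution of the losses. Ours works against all adaptive samplers at once,
and its iterates stay bounded without projection, as~\cite{lwm} requires.

\ph{Convergent variants}
The running maximum is the AMSGrad rule of~\cite{rkk}. The simplest regret
analysis of AMSGrad that we know is by Alacaoglu et al.~\cite{ammc}, and we
borrow their summation by parts for the momentum. They control the remaining
error terms with a generalized H\"older inequality, which requires
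$\beta_1^2<\beta_2$, and their bound has a factor $\sqrt{1+\log T}$. They ask
whether this factor can be removed. We replace that step by a telescoping sum,
which removes both the condition and the factor (Appendix~\ref{app:ams}). Its
ingredients are known: the standard AdaGrad summation~\cite{dhs}, and the fact
that a moving average does not increase the $\ell_2$ norm of a sequence, used
for Adam by Akrout and Tweed~\cite{at}. The idea that Adam with
$\beta_2=1-1/T$ behaves like AdaGrad appears in D\'efossez et al.~\cite{dbbu}.

\ph{Bandit sampling}
Namkoong et al.~\cite{nsyd} and Salehi et al.~\cite{sct} learned sampling
distributions with variants of EXP3~\cite{acfs}. Our Lemma~\ref{lem:bandit} is
Lemma~1 of~\cite{lwm}. We prove it by the standard exponential weights argument
and claim no novelty for it. Closest to our subject, Kim and Oh~\cite{ko}
pointed out defects in the theory of \Adambs{} and analyzed a combinatorial
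bandit replacement. The appendix of~\cite{lwm} also sketches a version for
AMSGrad, with an extra logarithm. Thus neither the criticism of the original
proof nor the use of a running maximum originates here.

\section{Preliminaries about \Adambs{}}

Let $f=\frac1n\sum_{j=1}^nF_j$, where each $F_j:\mathbb{R}^d\to\mathbb{R}$ is
convex, and let $\cX\subset\mathbb{R}^d$ be compact and convex. Round $t$
starts at the point $\theta_t$. Write $g_j^t$ for the gradient, or a fixed
choice of subgradient, of $F_j$ at $\theta_t$, and put
$\bar g_t=\frac1n\sum_jg_j^t$. For $0<p_{\min}\le1/n$, let $\cP$ be the set of
probability vectors in $\mathbb{R}^n$ with all entries at least $p_{\min}$.

A \emph{sampler} is any rule that chooses $p^t\in\cP$ from the past. It may
know the $F_j$ and the horizon $T$. The batch $I^t$ consists of $K$ independent
draws from $p^t$, and $N_{t,j}$ counts the draws equal to $j$. We write $\E_t$
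for expectation given everything that precedes these draws. The batch loss, its
gradient and the regret are
\[
f_t=\sum_j\frac{N_{t,j}}{Knp_j^t}F_j,\qquad
\hat G_t=\sum_j\frac{N_{t,j}}{Knp_j^t}g_j^t,\qquad
R(T)=\sum_{t=1}^Tf_t(\theta_t)-\min_{u\in\cX}\sum_{t=1}^Tf_t(u).
\]
Thus $\E_tf_t=f$ and $\E_t\hat G_t=\bar g_t$.

Fix $\alpha>0$, $\epsilon\ge0$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and a
nonincreasing sequence $\beta_{1,t}\in[0,\beta_1]$. From $m_0=v_0=0$, the
coordinatewise update is
\begin{gather*}
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})\hat G_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)\hat G_t^2,\qquad
\hat v_t=\frac{v_t}{1-\beta_2^t},\\
\theta_{t+1}=\theta_t-\frac{\alpha}{\sqrt t}\,
\frac{m_t}{(1-\beta_1^t)(\sqrt{V_t}+\epsilon)}.
\end{gather*}
The \emph{original rule} is $V_t=\hat v_t$, and the \emph{maximum rule} is
$V_t=\max_{s\le t}\hat v_s$. We set $0/0=0$; this is needed only in a
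coordinate whose gradients have all been zero so far. \Adambs{} is the original
rule together with the sampler~\eqref{eq:sampler} below.

We use the following assumptions, for all $t\le T$, $j\le n$, $u\in\cX$ and
$p,p'\in\cP$:
\begin{align}
\|\hat G_t\|_\infty&\le G_\infty,&\|\theta_t-u\|_\infty&\le D,\tag{A}\label{A}\\
\|g_j^t\|_2&\le L,&\KL(p\|p')&\le r^2.\tag{B}\label{B}
\end{align}
Here $L,r>0$ and $\KL(p\|q)=\sum_j(p_j\log(p_j/q_j)-p_j+q_j)$. In~\cite{lwm},
$r$ is called $R$, and $D$ bounds the larger Euclidean distance. That bound is
stated there only between iterates. It has to cover $\cX$ as well, since
otherwise a linear loss makes $R(1)$ arbitrarily large.

Define
\[
\Phi_t(p)=\sum_j\frac{\|g_j^t\|_2^2}{p_j},\qquad
M=\min_{p\in\cP}\sum_{t=1}^T\E\,\Phi_t(p).
\]
Theorem~2 of~\cite{lwm} takes $\beta_{1,t}=\beta_1\lambda^{t-1}$ with
$\lambda\in(0,1)$, assumes $\gamma=\beta_1^2/\sqrt{\beta_2}<1$, and asserts
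that \Adambs{} satisfies
\begin{equation}\label{eq:claim}
R(T)\le\rho_1d\sqrt T+\frac{\rho_2\sqrt d}{n\sqrt K}
\Big(\sqrt M+\frac{L\sqrt r}{p_{\min}}(2nT)^{1/4}\Big)+\rho_3,
\end{equation}
where $\rho_3\ge0$ does not depend on $T$ and
\[
\rho_1=\frac{D^2G_\infty}{2\alpha(1-\beta_1)},\qquad
\rho_2=\frac{\alpha(1+\beta_1)G_\infty}
{(1-\beta_1)\sqrt{1-\beta_2}\,(1-\gamma)^2}.
\]
Since $R(T)$ is random, we read~\eqref{eq:claim} as a bound on $\E R(T)$.
Refuting this also refutes the almost sure reading.

\section{A Corrected Bound for Adam with Bandit Sampling}

\subsection{Arbitrary Mini-Batch Selection}

We first leave the sampler unspecified. Put
\begin{gather*}
(a,b)=\begin{cases}
(\beta_2^{-T/2},\ \beta_2^{-T/2})&\text{for the original rule},\\
(1,\ (1-\beta_2)^{-1/2})&\text{for the maximum rule},
\end{cases}\\
\sigma_1=\frac{aD^2(G_\infty+\epsilon)}{2\alpha(1-\beta_1)},\qquad
\sigma_2=\frac{\alpha b}{(1-\beta_1)^2},\qquad
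\Delta=\Big(1-\frac1K\Big)\sum_{t=1}^T\E\|\bar g_t\|_2^2.
\end{gather*}
For the original rule, $a=b\le2$ whenever $T\ge2$ and $\beta_2\ge1-1/T$.
The proofs of the results below are in the appendices.

\begin{theorem}\label{thm:any}
Assume \eqref{A}. For either rule and any sampler, every run satisfies
\begin{equation}\label{eq:path}
R(T)\le\sigma_1d\sqrt T
+\sigma_2\sum_{i=1}^d\Big(\sum_{t=1}^T\hat G_{t,i}^2\Big)^{1/2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:mean}
\E R(T)\le\sigma_1d\sqrt T+\sigma_2\sqrt d\,
\Big(\frac1{n^2K}\sum_{t=1}^T\E\,\Phi_t(p^t)+\Delta\Big)^{1/2}.
\end{equation}
\end{theorem}

The term $\Delta$ comes from products of distinct draws in
$\E\|\hat G_t\|_2^2$, which are omitted in~\cite{lwm}.

\subsection{Update of the Sampling Distribution}

The bandit aims to make $\sum_t\Phi_t(p^t)$ small. Let
$\Lambda=L^2/p_{\min}^2$. Starting from the uniform $p^1$, it computes
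\begin{equation}\label{eq:sampler}
\begin{gathered}
\ell_{t,j}=\Lambda-\frac{\|g_j^t\|_2^2}{(p_j^t)^2},\qquad
\hat\ell_{t,j}=\frac{N_{t,j}}{Kp_j^t}\,\ell_{t,j},\\
\tilde p_j^{\,t}=p_j^t\exp(-\alpha_p\hat\ell_{t,j}),\qquad
p^{t+1}=\argmin_{p\in\cP}\KL(p\|\tilde p^{\,t}).
\end{gathered}
\end{equation}
Only gradients from the batch are needed to form $\hat\ell_t$.

\begin{lemma}\label{lem:bandit}
Assume \eqref{B} and let $\alpha_p=(r/\Lambda)\sqrt{2/(nT)}$. Then the
sampler~\eqref{eq:sampler} satisfies
\[
\sum_{t=1}^T\E\,\Phi_t(p^t)\le M+r\Lambda\sqrt{2nT}.
\]
\end{lemma}

Substituting this into~\eqref{eq:mean} gives the corrected main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{A} and \eqref{B}, and use the sampler of
Lemma~\ref{lem:bandit}. For either rule,
\[
\E R(T)\le\sigma_1d\sqrt T+\frac{\sigma_2\sqrt d}{n\sqrt K}
\Big(\sqrt M+\frac{L\sqrt r}{p_{\min}}(2nT)^{1/4}\Big)+\sigma_2\sqrt{d\Delta}.
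\]
In particular, \eqref{eq:claim} holds in expectation with
$(\rho_1,\rho_2,\rho_3)$ replaced by
\[
\big(\sigma_1+\sigma_2G_\infty\sqrt{1-1/K},\ \ \sigma_2,\ \ 0\big).
\]
\end{theorem}

Since $M\le n^2L^2T$, the expected regret is $O(\sqrt T)$ for the maximum rule
with any fixed $\beta_2$, and for \Adambs{} itself with $\beta_2\ge1-1/T$.

For the maximum rule with $\epsilon=0$, we have $\sigma_1=\rho_1$. If
$\gamma<1$, we also have $\sigma_2\le\rho_2/G_\infty$, because
$(1-\gamma)^2\le1-\beta_1^2$. So when in addition $K=1$ and $G_\infty\ge1$, the
maximum rule satisfies~\eqref{eq:claim} with the printed constants.
Proposition~\ref{prop:const} shows that in general the constants must change.

\subsection{Comparison with Uniform Sampling}

Suppose $\|g_j^t\|_2\le L_j$ with $L_j>0$, and let $p_{\min}=1/(2n)$. The
choice $p_j=1/(2n)+L_j/(2\sum_kL_k)$ gives $M\le2T(\sum_jL_j)^2$. The
corresponding bound for uniform sampling is $nT\sum_jL_j^2$. For $L_j=1/j$
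these have orders $T\log^2n$ and $Tn$, so the kind of gain described
in~\cite{lwm} survives the correction. This compares one term of two upper
bounds, and the other terms may dominate it.

\section{Counterexamples}

\subsection{The Rate}

\begin{theorem}\label{thm:counter}
Fix any $\alpha>0$, $\epsilon\ge0$, $\beta_1\in[0,1)$,
$\beta_2,\lambda\in(0,1)$, $K\ge1$ and $\kappa\in(0,1]$. Let $d=n$,
$p_{\min}=\kappa/n$, $\beta_{1,t}=\beta_1\lambda^{t-1}$, $\theta_1=0$ and
\[
F_j(x)=\frac12\|x-\mathbf 1\|_2^2+\frac{3n}2x_j^2.
\]
For every sufficiently large $n$ there are $A,\delta,C>0$ with the following
property. Under the original rule, for every sampler and every $T$, all
iterates lie in $\cX=[-A,A]^n$ and
\[
\E R(T)\ge\sum_{t=1}^T\E\big[f(\theta_t)-\min f\big]\ge\delta T-C\sqrt T.
\]
\end{theorem}

The box $\cX$ is compact, the importance weights are bounded, and
$\KL(p\|p')\le\log(1/p_{\min})$ on $\cP$. Hence all boundedness assumptions
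of~\cite{lwm} hold, in both norms, with constants independent of $T$. The right
side of~\eqref{eq:claim} is then $O(\sqrt T)$, so Theorem~2 of~\cite{lwm} is
false. The same goes for Theorem~1 of~\cite{lwm}, whose right side is
$O(\sqrt T)$ because $\Phi_t(p^t)\le nL^2/p_{\min}$.

The refutation does not depend on our conventions. Evaluating $f_t$ at
$\theta_{t+1}$ changes the regret by $O(\sqrt T)$, since the steps have length
$O(t^{-1/2})$ by~\eqref{eq:step}. Defining $M$ over the whole simplex only
lowers the asserted bound. If $f_t$ is read as the unweighted batch average,
take $\kappa=1$, where the two readings agree.

\subsection{The Constants}

\begin{proposition}\label{prop:const}
Let $d=1$, $F_j(x)=L|x|$ for all $j$, $p_{\min}=1/n$, $\alpha=1$,
$\beta_1=\epsilon=0$, $\theta_1=\frac12$ and $\cX=[-\frac12,\frac12]$. Use the
subgradient $L$ at zero. For either rule, \eqref{A} holds with $D=1$ and
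$G_\infty=L$, and $R(T)\ge L(\sqrt T-1)$.
\end{proposition}

Here $M=n^2L^2T$, so the right side of~\eqref{eq:claim} is
$L(\frac12+\rho_2/\sqrt K)\sqrt T+O(T^{1/4})$. The printed value
$\rho_2=L/\sqrt{1-\beta_2}$ therefore fails for small $L$, even when $K=1$.
Moreover, with the printed $\rho_1$, no value of $\rho_2$ independent of $K$
can work. Thus even the maximum rule needs both a change in $\rho_2$ and an
additional term such as $\sigma_2\sqrt{d\Delta}$.

\section{Conclusion}

Adaptive sampling does not make Adam converge for a fixed $\beta_2$, and the
main theorem of~\cite{lwm} fails for this reason. A bound of the same form
holds once the second moment estimate remembers the whole run, through either
$\beta_2\ge1-1/T$ or a running maximum. One short argument covers both cases.

\section*{Broader Impact}
These results concern worst-case guarantees. They do not dispute the speedups
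measured in~\cite{lwm}.

\appendix

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

Fix $u\in\cX$ and one coordinate, whose index we suppress. Sums over $t$ run
from $1$ to $T$. Write $g_t$ for this coordinate of $\hat G_t$, and put
\[
S_t=\sum_{s\le t}g_s^2,\qquad
h_t=\frac{(1-\beta_1^t)\sqrt t\,(\sqrt{V_t}+\epsilon)}{\alpha},\qquad
q_t=\frac{m_t^2}{h_t},\qquad
c_t=\frac{\beta_{1,t}}{1-\beta_{1,t}},
\]
with $h_0=q_0=0$ and $c_{T+1}=0$. The sequence $c_t$ is nonincreasing, and the
update reads
\begin{equation}\label{eq:rec}
(1+c_t)m_t=c_tm_{t-1}+g_t,\qquad\theta_{t+1}=\theta_t-m_t/h_t.
\end{equation}

\ph{The two rules}
We need only the following two facts:
\begin{equation}\label{eq:facts}
\sqrt{S_t}\le b\sqrt{tV_t}\quad(t\le T),\qquad
W:=\sum_t(h_t-h_{t-1})_+\le ah_T\le\frac{a(G_\infty+\epsilon)\sqrt T}{\alpha}.
\end{equation}
The last inequality holds because $\hat v_t$ is a weighted average of
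$g_1^2,\dots,g_t^2$.

For the maximum rule, sum $V_t\ge(1-\beta_2)g_s^2$ over $s\le t$ to get the
first fact. Since $h_t$ is nondecreasing, $W=h_T$.

For the original rule, $tV_t=\mu_t^{-1}\sum_{s\le t}\beta_2^{t-s}g_s^2$, where
$\mu_t=\frac1t\sum_{k=0}^{t-1}\beta_2^k$ is nonincreasing and at most $1$.
Hence $tV_t\ge\beta_2^TS_t$ and $tV_t\ge\beta_2(t-1)V_{t-1}$. By the latter,
$\tilde h_t=\beta_2^{-t/2}h_t$ is nondecreasing. Therefore
$(h_t-h_{t-1})_+\le\beta_2^{t/2}(\tilde h_t-\tilde h_{t-1})
\le\tilde h_t-\tilde h_{t-1}$, and $W\le\tilde h_T=ah_T$.

\ph{The error terms}
By~\eqref{eq:rec} and convexity of the square,
$(1+c_t)m_t^2\le c_tm_{t-1}^2+g_t^2$. With $y_t=m_t^2/\sqrt{S_t}$ and $y_0=0$,
this gives
\[
y_t+c_{t+1}y_t-c_ty_{t-1}\le\frac{g_t^2}{\sqrt{S_t}}
\le2\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big).
\]
Sum over $t$, using the exact value $|g_1|$ of the middle term at $t=1$. As
$y_1\le|g_1|$, we obtain $y_1+\sum_ty_t\le2\sqrt{S_T}$.
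By~\eqref{eq:facts}, $q_t\le\alpha by_t/(1-\beta_1^t)$. The ratio
$(1-\beta_1^2)/(1-\beta_1^t)$ is at most $2$ for $t=1$ and at most $1$
afterwards. Hence
\begin{equation}\label{eq:Q}
Q:=\sum_tq_t\le\frac{2\alpha b}{1-\beta_1^2}\sqrt{S_T}.
\end{equation}

\ph{The regret}
Let $x_t=\theta_t-u$, $z_t=m_tx_t$ and $z_0=0$. From $x_{t+1}=x_t-m_t/h_t$ we
get
\begin{equation}\label{eq:ident}
2z_t=h_t(x_t^2-x_{t+1}^2)+q_t,\qquad z_t-m_tx_{t+1}=q_t.
\end{equation}
Since $x_t^2\le D^2$ and $h_t\le W$, the first identity gives
$2z_t\le D^2W+q_t$. Summed by parts, it also gives $2\sum_tz_t\le D^2W+Q$.
The second identity and~\eqref{eq:rec} give
$g_tx_t=(1+c_t)z_t-c_t(z_{t-1}-q_{t-1})$. Therefore
\begin{equation}\label{eq:sum}
\begin{split}
\sum_tg_tx_t&=\sum_tz_t+\sum_t(c_t-c_{t+1})z_t+\sum_tc_{t+1}q_t\\
&\le\frac{1+c_1}2D^2W+\Big(\frac12+c_1\Big)Q
\le\frac{D^2W+(1+\beta_1)Q}{2(1-\beta_1)}.
\end{split}
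\end{equation}
By~\eqref{eq:facts} and~\eqref{eq:Q}, this is at most
$\sigma_1\sqrt T+\sigma_2\sqrt{S_T}$. Summing over coordinates and using
$f_t(\theta_t)-f_t(u)\le\langle\hat G_t,\theta_t-u\rangle$
proves~\eqref{eq:path}.

Given the past, $\hat G_t$ is the average of $K$ independent vectors, each with
mean $\bar g_t$ and mean squared norm $\Phi_t(p^t)/n^2$. Thus
\[
\E_t\|\hat G_t\|_2^2=\frac{\Phi_t(p^t)}{n^2K}
+\Big(1-\frac1K\Big)\|\bar g_t\|_2^2.
\]
By the Cauchy--Schwarz and Jensen inequalities, the sum over $i$
in~\eqref{eq:path} has expectation at most
$(d\sum_t\E\|\hat G_t\|_2^2)^{1/2}$. This proves~\eqref{eq:mean}.\qed

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
Fix $p\in\cP$, and note that $0\le\ell_{t,j}\le\Lambda$. The vector $\ell_t$
equals $\nabla\Phi_t(p^t)+\Lambda\mathbf 1$, and the entries of $p^t-p$ sum to
zero. Convexity of $\Phi_t$ therefore gives
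\[
\Phi_t(p^t)-\Phi_t(p)\le\langle\ell_t,p^t-p\rangle
=\E_t\langle\hat\ell_t,p^t-p\rangle.
\]
By the first-order optimality condition for $p^{t+1}$,
\[
\KL(p\|\tilde p^{\,t})-\KL(p\|p^{t+1})-\KL(p^{t+1}\|\tilde p^{\,t})
=\sum_j(p_j-p_j^{t+1})\log\frac{p_j^{t+1}}{\tilde p_j^{\,t}}\ge0.
\]
So $\KL(p\|p^{t+1})\le\KL(p\|\tilde p^{\,t})$. Using $e^{-x}\le1-x+x^2/2$ for
$x\ge0$,
\begin{align*}
\KL(p\|p^{t+1})-\KL(p\|p^t)
&\le\alpha_p\langle\hat\ell_t,p\rangle
+\sum_jp_j^t\big(e^{-\alpha_p\hat\ell_{t,j}}-1\big)\\
&\le-\alpha_p\langle\hat\ell_t,p^t-p\rangle
+\frac{\alpha_p^2}2\sum_jp_j^t\hat\ell_{t,j}^2.
\end{align*}
Since $\E_t(N_{t,j}/K)^2\le\E_tN_{t,j}/K=p_j^t$, the last sum has expectation
at most $n\Lambda^2$. Taking expectations and summing over $t$,
\[
\sum_t\E\big[\Phi_t(p^t)-\Phi_t(p)\big]
\le\frac{r^2}{\alpha_p}+\frac{\alpha_pn\Lambda^2T}2=r\Lambda\sqrt{2nT}.
\qedhere
\]
\end{proof}

For Theorem~\ref{thm:main}, insert the lemma into~\eqref{eq:mean} and use
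subadditivity of the square root. Its last assertion follows from
$\Delta\le(1-1/K)dG_\infty^2T$, which holds because
$\bar g_t=\E_t\hat G_t$.\qed

\section{Proofs about the Counterexamples}

\subsection{Proof of Theorem~\ref{thm:counter}}

Write $\theta_{t+1}-\theta_t=\alpha\nu_t/\sqrt t$. The constants
$B_0,B,B',A,\eta$ below do not depend on $n$, $T$ or the sampler.

\ph{The steps are bounded}
In a fixed coordinate let $\xi_t=|m_t|/\sqrt{v_t}$, with $\xi_0=0$. From
$v_t\ge\beta_2v_{t-1}$ and $v_t\ge(1-\beta_2)\hat G_t^2$ we get
\[
\xi_t\le\frac{\beta_{1,t}}{\sqrt{\beta_2}}\,\xi_{t-1}+\frac1{\sqrt{1-\beta_2}}.
\]
The coefficient of $\xi_{t-1}$ is eventually at most $\frac12$, so
$\xi_t\le B_0$ for some $B_0=B_0(\beta_1,\beta_2,\lambda)$. Put
$B=B_0/((1-\beta_1)\sqrt{\beta_2})$. Using $\hat v_t\ge v_t$ and separating the
two terms of $m_t$, we have
\begin{equation}\label{eq:step}
|\nu_{t,i}|\le B,\qquad
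\nu_{t,i}=-\frac{\omega_t\hat G_{t,i}}{\sqrt{\hat v_{t,i}}+\epsilon}+e_{t,i},
\qquad|e_{t,i}|\le B\lambda^{t-1},
\end{equation}
where $\omega_t=(1-\beta_{1,t})/(1-\beta_1^t)\ge1-\beta_1$.

\ph{The iterates are bounded}
Let $w_{t,i}=N_{t,i}/(Knp_i^t)$ and $w_t=\sum_iw_{t,i}$. Then
$0<w_t\le1/\kappa$, $\E_tw_t=1$ and
\begin{equation}\label{eq:grad}
\hat G_{t,i}=w_t(\theta_{t,i}-1)+3nw_{t,i}\theta_{t,i}.
\end{equation}
If $\theta_{t,i}\le1$, then $\theta_{t+1,i}\le1+\alpha B$. If $\theta_{t,i}>1$,
then $\hat G_{t,i}>0$, and~\eqref{eq:step} gives
$\theta_{t+1,i}\le\theta_{t,i}+\alpha B\lambda^{t-1}$. By induction,
$\theta_{t,i}\le1+\alpha B(1+\sum_{s=1}^{t-1}\lambda^{s-1})$. Since
$\hat G_{t,i}<0$ when $\theta_{t,i}<0$, the symmetric argument applies
below~$0$. Hence
\[
1-A\le\theta_{t,i}\le A,\qquad A:=1+\alpha B+\frac{\alpha B}{1-\lambda}.
\]

\ph{Neglected coordinates drift upward}
By~\eqref{eq:grad}, $|\hat G_{t,i}|\le4nA/\kappa$ always, and
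$|\hat G_{t,i}|\le A/\kappa$ if $i\notin I^t$. Let
$\tau=\lceil\log(16n^2)/\log(1/\beta_2)\rceil$. Call $i$ \emph{idle} at time
$t$ if it belongs to no batch $I^s$ with $t-\tau<s\le t$. Whatever the sampler,
at most $K\tau$ indices are not idle.

In the weighted average $\hat v_{t,i}$, the times $s\le t-\tau$ have total
weight $(\beta_2^\tau-\beta_2^t)_+/(1-\beta_2^t)\le\beta_2^\tau\le1/(16n^2)$.
So an idle $i$ has $\hat v_{t,i}\le2A^2/\kappa^2$. If also
$\theta_{t,i}\le\frac12$, then $\hat G_{t,i}\le-w_t/2$, and~\eqref{eq:step}
yields
\[
\nu_{t,i}\ge\eta w_t-B\lambda^{t-1},\qquad
\eta:=\frac{1-\beta_1}{2(2A/\kappa+\epsilon)}.
\]
Every other coordinate has $\nu_{t,i}\ge-B\ge\eta w_t-B'$, where
$B'=B+\eta/\kappa$. Let $Y_t$ count the coordinates with
$\theta_{t,i}>\frac12$. Then
\begin{equation}\label{eq:drift}
\sum_i\nu_{t,i}\ge n\eta w_t-B'(Y_t+K\tau)-nB\lambda^{t-1}.
\end{equation}

\ph{The regret is linear}
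Summation by parts gives, for each $i$,
\[
\alpha\sum_{t=1}^T\nu_{t,i}
=\sqrt T\,\theta_{T+1,i}-\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)\theta_{t,i}
\le2A\sqrt T.
\]
Summing~\eqref{eq:drift} over $t$ and taking expectations, we obtain
\[
B'\sum_{t=1}^T\E Y_t\ge(n\eta-B'K\tau)\,T-\frac{2nA}{\alpha}\sqrt T
-\frac{nB}{1-\lambda}.
\]
Because $\tau=O(\log n)$, the coefficient of $T$ is positive for all large $n$.
Finally, $f(x)=\frac12\|x-\mathbf 1\|_2^2+\frac32\|x\|_2^2$ is minimized at
$x^*=\frac14\mathbf 1\in\cX$, and
$f(\theta_t)-f(x^*)=2\|\theta_t-x^*\|_2^2\ge Y_t/8$. Therefore
\[
\E R(T)\ge\sum_t\E\big[f_t(\theta_t)-f_t(x^*)\big]
=\sum_t\E\big[f(\theta_t)-f(x^*)\big]\ge\frac18\sum_t\E Y_t.
\]
This proves the theorem with $\delta=(n\eta-B'K\tau)/(8B')$.\qed

\subsection{Proof of Proposition~\ref{prop:const}}

Sampling is uniform, so $f_t(x)=L|x|$, $|\hat G_t|=L$ and $V_t=L^2$ under both
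rules. Step $t$ has length $t^{-1/2}$ and points toward zero, or to the left if
$\theta_t=0$. The first four iterates are $0.5$, $-0.5$, $0.207\ldots$ and
$-0.370\ldots$. All later steps have length at most $\frac12$, so the iterates
remain in $\cX$. Since $|\theta_t|+|\theta_{t+1}|\ge t^{-1/2}$,
\[
R(T)=L\sum_{t=1}^T|\theta_t|\ge\frac L2\sum_{t=1}^{T-1}t^{-1/2}
\ge L(\sqrt T-1),
\]
as claimed.\qed

\section{AMSGrad with Projection}\label{app:ams}

Appendix~\ref{app:any} also covers AMSGrad in the form studied in~\cite{ammc},
for arbitrary convex losses $f_t$ with subgradients $g_t$ at $\theta_t$. There
is no bias correction, $V_t=\max(V_{t-1},v_t)$ with $V_0>0$, and
$h_t=\sqrt{tV_t}/\alpha$. The point $\theta_1$ lies in $\cX$, and
$\theta_{t+1}$ is the projection of $\theta_t-m_t/h_t$ onto $\cX$ in the norm
$\|x\|_{h_t}^2=\sum_ih_{t,i}x_i^2$. Let $D$ be the $\ell_\infty$ diameter of
$\cX$.

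Now let $z_t,q_t,W,Q$ denote sums over all coordinates. The projection is
nonexpansive and fixes both $u$ and $\theta_t$. So~\eqref{eq:ident} is replaced
by
\[
2z_t\le\|x_t\|_{h_t}^2-\|x_{t+1}\|_{h_t}^2+q_t,\qquad
z_t-\langle m_t,x_{t+1}\rangle
\le\sqrt{q_t}\,\|\theta_t-\theta_{t+1}\|_{h_t}\le q_t.
\]
Thus~\eqref{eq:sum} holds for $\sum_t\langle g_t,x_t\rangle$, with its equality
replaced by $\le$. Here $W=\sum_ih_{T,i}$, and without bias correction the
proof of~\eqref{eq:Q} gives
$Q\le2\alpha(1-\beta_2)^{-1/2}\sum_i\sqrt{S_{T,i}}$. Hence
\[
R(T)\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt{V_{T,i}}
+\frac{\alpha(1+\beta_1)}{(1-\beta_1)\sqrt{1-\beta_2}}
\sum_{i=1}^d\Big(\sum_{t=1}^Tg_{t,i}^2\Big)^{1/2}.
\]
This has the same first term and the same dependence on the gradients as
Theorem~1 of~\cite{ammc}, without the factor $\sqrt{1+\log T}$ or the condition
$\beta_1^2<\beta_2$. The constant in its second term can be larger than theirs.

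\end{document}
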